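\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\gm}{\gamma}
\newcommand{\dl}{\delta}
\newcommand{\Dl}{\Delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ld}{\Lambda}
\newcommand{\kp}{\kappa}
\newcommand{\zt}{\zeta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bp}{\boxplus}
\newcommand{\intR}{\int_{\R}}
\newcommand{\sumn}{\sum_{j=1}^n}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A short proof of Berry--Esseen type estimates\\
in the free central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the estimates of Maejima and Sakuma for the Kolmogorov
distance between the semicircle distribution and a normalized sum of free random
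variables that are centered and have finite variances, but may have different
distributions. The proof gives both their original bound and their recent
improvement, in which the square root is removed. The main observation is that a
compactly supported probability measure whose free cumulants are close to the
semicircular ones, in an exponentially weighted sum, has a density lying under a
slightly larger semicircle. Comparing total masses then replaces the stability
analysis of the Cauchy transform and the smoothing inequality.
\end{abstract}

\section{Introduction}

The classical Berry--Esseen theorem bounds the error in the central limit
theorem in terms of moments of the summands. For free random variables the limit
is the semicircle distribution, as Voiculescu \cite{V85} found, and one asks for
error bounds of the same kind.

Kargin \cite{K07} obtained such a bound for bounded, identically distributed
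summands. For summands with different distributions, Chistyakov and G{\"o}tze
\cite[Theorem 2.6]{CG08} bounded the Kolmogorov distance by a multiple of the
square root of the third Lyapunov fraction. From that theorem, Maejima and Sakuma
\cite{MS23} deduced by truncation bounds that need no third moments. Neufeld gave
further estimates for bounded summands \cite{N24} and for summands with fourth
moments \cite{N25}. Recently, Maejima and Sakuma \cite{MS26} removed the square
root, by an argument that does not depend on \cite{CG08}. Theirs is the simplest
complete proof of the main theorem of \cite{MS23} that we know of. This paper
gives a simpler one.

We first fix the notation, which follows \cite{MS23}. For a probability measure
$\mu$ on $\R$, put $m_k(\mu)=\intR x^k\mu(dx)$ for $k\in\N$ and
$\gm_p(\mu)=\intR|x|^p\mu(dx)$ for $p>0$. With $a_+=\max(a,0)$, the standard
semicircle distribution and the Kolmogorov distance are
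$$
\mu_w(dx)=\frac1{2\pi}\sqrt{(4-x^2)_+}\,dx,\qquad
\Dl(\mu,\nu)=\sup_{x\in\R}|\mu((-\infty,x])-\nu((-\infty,x])|.
$$
Throughout, $\mu_1,\dots,\mu_n$ are probability measures on $\R$ such that
\begin{equation}\label{ass}
m_2(\mu_j)<\infty,\quad m_1(\mu_j)=0\quad(1\le j\le n),\qquad
B_n^2:=\sumn m_2(\mu_j)>0.
\end{equation}
Let $\mu_{n,j}$ be the image of $\mu_j$ under $x\mapsto x/B_n$, and let
$\mu^{(n)}=\mu_{n,1}\bp\cdots\bp\mu_{n,n}$, where $\bp$ is the free additive
convolution.

Let $\mathcal G$ be the class of even functions $g:\R\to[0,\infty)$, positive
on $(0,\infty)$, for which both $g(x)$ and $x/g(x)$ are nondecreasing on
$(0,\infty)$. Put $\gm_{2+g}(\mu)=\intR x^2g(x)\mu(dx)$. The result to be
reproved is the following.

\begin{prop}[Theorem 4.2 in \cite{MS23}]\label{MS}
Assume \eqref{ass}. If $g\in\mathcal G$ and $\gm_{2+g}(\mu_j)<\infty$ for all
$j$, then, with an absolute constant $C$,
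$$
\Dl(\mu^{(n)},\mu_w)\le\frac{C}{B_ng(B_n)^{1/2}}
\left(\sumn\gm_{2+g}(\mu_j)\right)^{1/2}.
$$
\end{prop}

We prove the stronger form without the square root. That form already follows
from \cite[Lemma 7.1]{MS26}, so our contribution is the proof and not the rate.

Several ingredients come from earlier work. Truncation is controlled as in
\cite{MS23}. From \cite{MS26} we take the ideas of truncating at a small fixed
multiple of $B_n$ and of following the resulting perturbed semicircle equation
down vertical lines. Perturbations of the semicircular $R$-transform were used
before in \cite{K07,N24}, and go back to the superconvergence theorem of
Bercovici and Voiculescu \cite{BV95}. Studying a density through the imaginary
part of such an equation is also a familiar device; see Biane \cite{B97}.

The difference lies in how the equation is used. In \cite{MS26} it is followed
down to a height comparable to the Lyapunov fraction. There it is solved as a
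quadratic equation, the correct root is identified, the difference of two Cauchy
transforms is integrated along horizontal and vertical lines, and a version of
Bai's smoothing inequality \cite{Bai93} is applied. We follow it down to the real
axis, where the triangle inequality gives an upper bound for the density. An
upper bound is enough, because both measures have mass one. In addition, working
with free cumulants removes the need to invert the Cauchy transforms of the
summands, to recenter and rescale the truncated sum, or to truncate a second time.

Besides Stieltjes inversion, the proof uses the following standard facts.
\begin{enumerate}
\item[(A)] (\cite[Proposition 4.13]{BV93}.) All probability measures
$\mu,\mu',\nu,\nu'$ on $\R$ satisfy
$\Dl(\mu\bp\nu,\mu'\bp\nu')\le\Dl(\mu,\mu')+\Dl(\nu,\nu')$.

\item[(B)] (\cite[Lectures 9--11]{NS06}.) The free cumulants of a compactly
supported probability measure $\nu$ are the real numbers
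$$
\kp_k(\nu)=\sum_{\pi\in NC(k)}\text{M\"ob}(\pi,1_k)\prod_{V\in\pi}m_{|V|}(\nu),
\qquad k\in\N,
$$
where $NC(k)$ is the lattice of noncrossing partitions of $\{1,\dots,k\}$ and
M\"ob is its M\"obius function. In particular, $\kp_1=m_1$ and
$\kp_2=m_2-m_1^2$. Both $|NC(k)|$ and $|\text{M\"ob}(\pi,1_k)|$ are at most
$4^k$, since each is a product of Catalan numbers whose indices sum to at
most $k$.

\item[(C)] (\cite{V86}, \cite[Lecture 12]{NS06}.) If $\nu$ and $\nu'$ are
compactly supported probability measures, then so is $\nu\bp\nu'$, and
$\kp_k(\nu\bp\nu')=\kp_k(\nu)+\kp_k(\nu')$. For all large $|z|$, the Cauchy
transform $G_\nu(z)=\intR(z-s)^{-1}\nu(ds)$ satisfies
$$
z=\frac1{G_\nu(z)}+\sum_{k=1}^\infty\kp_k(\nu)G_\nu(z)^{k-1}.
$$
\end{enumerate}

Section 2 bounds the distance from a compactly supported measure to $\mu_w$ by
means of its free cumulants. Section 3 applies this bound to the truncated sum.
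Section 4 derives the free Lindeberg theorem and Proposition~\ref{MS}.

\section{An estimate in terms of free cumulants}

Let $\nu$ be a compactly supported probability measure on $\R$. It need not have
mean zero or variance one. Put
$$
c_2=\kp_2(\nu)-1,\qquad c_k=\kp_k(\nu)\quad(k\ne2),\qquad
\eta=\eta(\nu)=\sum_{k=1}^\infty3^{k-1}|c_k|\in[0,\infty].
$$

\begin{thm}\label{cum}
For every compactly supported probability measure $\nu$ and every Borel set
$A\subset\R$, we have $|\nu(A)-\mu_w(A)|\le9\eta(\nu)$. In particular,
$\Dl(\nu,\mu_w)\le9\eta(\nu)$.
\end{thm}

\begin{proof}
We may assume that $\eta\le1/2$. Put $\rho=2+5\eta$. It suffices to show that
\begin{equation}\label{dom}
\nu(dx)\le q(x)\,dx,\qquad\text{where}\quad
q(x)=\frac1{2\pi}\sqrt{(\rho^2-x^2)_+}.
\end{equation}
Indeed, $q\,dx-\nu$ and $q\,dx-\mu_w$ are then nonnegative measures, each of
total mass $\rho^2/4-1=5\eta+25\eta^2/4\le9\eta$. Their values on $A$ therefore
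differ by at most $9\eta$.

The function $r(\zt)=\sum_{k\ge1}c_k\zt^{k-1}$ is analytic for $|\zt|<3$ and
real for real $\zt$. Since $2^{k-1}+(k-1)2^{k-2}\le3^{k-1}$, both $|r|$ and
$|r'|$ are at most $\eta$ on $|\zt|\le2$. Comparing $r(\zt)$ with the real
number $r(\re\zt)$, we get
\begin{equation}\label{r}
|r(\zt)|\le\eta\quad\text{and}\quad|\im r(\zt)|\le\eta\,|\im\zt|
\qquad(|\zt|\le2).
\end{equation}

Fix $x\in\R$. For $y>0$, write
$$
\zt=G_\nu(x+iy),\qquad v=-\im\zt>0,\qquad t=|\zt|^{-2}-1,
$$
so that $1/\zt=\bar\zt+t\bar\zt$. By (C), for all large $y$,
\begin{equation}\label{eq}
x+iy=\zt+\frac1\zt+r(\zt)=\zt+\bar\zt+t\bar\zt+r(\zt).
\end{equation}
Let $y_0\ge0$ be the least number such that $|\zt|<2$ for all $y>y_0$; it
exists because $|\zt|\le1/y$. The terms of \eqref{eq} are real-analytic in $y$
on $(y_0,\infty)$, so \eqref{eq} holds on this whole interval. Its imaginary
part reads $y=tv+\im r(\zt)$. Hence \eqref{r} gives, for $y>y_0$,
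\begin{equation}\label{t}
-\eta\le t\le\eta+\frac yv,\qquad\text{and so}\qquad
|\zt|\le(1-\eta)^{-1/2}\le1+\eta\le\frac32.
\end{equation}
If $y_0$ were positive, continuity would give $|\zt|<2$ in a neighborhood of
$y_0$, contrary to its minimality. Thus \eqref{eq} and \eqref{t} hold for all
$y>0$.

Adding the identity $-2iv=\zt-\bar\zt$ to \eqref{eq}, we find that
$x-2iv=2\zt+t\bar\zt+r(\zt)-iy$. By the triangle inequality, \eqref{r} and
\eqref{t},
$$
\sqrt{x^2+4v^2}\le\left(2+\eta+\frac yv\right)(1+\eta)+\eta+y
\le\rho+\frac{2y}v+y.
$$
Let $v_0=\limsup_{y\downarrow0}v$. If $v_0>0$, we let $y\downarrow0$ along a
sequence on which $v\to v_0$ and obtain $x^2+4v_0^2\le\rho^2$. Therefore
$v_0/\pi\le q(x)$, and this is also true if $v_0=0$.

Finally, let $f\ge0$ be continuous with compact support. By \eqref{t},
$0<-\im G_\nu\le3/2$ on the upper half-plane. So Stieltjes inversion and the
reverse Fatou lemma give
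$$
\intR f\,d\nu=\lim_{y\downarrow0}\intR f(x)\,\frac{-\im G_\nu(x+iy)}{\pi}\,dx
\le\intR f(x)q(x)\,dx.
$$
This proves \eqref{dom}.
\end{proof}

\section{An estimate for summands with finite variances}

We return to the measures in \eqref{ass} and put
$$
L_n=\sumn\intR x^2\min(1,|x|)\,\mu_{n,j}(dx)
=\frac1{B_n^2}\sumn\intR x^2\min\left(1,\frac{|x|}{B_n}\right)\mu_j(dx).
$$
For $\ep>0$, put also
$$
\Ld_n(\ep)=\frac1{B_n^2}\sumn\int_{|x|>\ep B_n}x^2\mu_j(dx),\qquad
\ell_n(\ep)=\frac1{B_n^3}\sumn\int_{|x|\le\ep B_n}|x|^3\mu_j(dx).
$$
From now on $C_0=2\cdot10^6$. We have not tried to make this constant small.

\begin{thm}\label{second}
Under \eqref{ass}, for every $\ep>0$,
$$
\Dl(\mu^{(n)},\mu_w)\le C_0L_n\le C_0\bigl(\Ld_n(\ep)+\ell_n(\ep)\bigr).
$$
\end{thm}

\begin{proof}
For the second inequality, bound $\min(1,|x|/B_n)$ by $1$ when $|x|>\ep B_n$
and by $|x|/B_n$ otherwise.

For the first, let $\tau=1/100$. Let $\nu_j$ be obtained from $\mu_{n,j}$ by
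moving the mass outside $[-\tau,\tau]$ to the origin, and let
$\nu=\nu_1\bp\cdots\bp\nu_n$. For $|x|>\tau$ and $p=0,1,2$, we have
$|x|^p\le\tau^{p-3}x^2\min(1,|x|)$. Hence
$$
T_p:=\sumn\int_{|x|>\tau}|x|^p\mu_{n,j}(dx)\le\tau^{p-3}L_n,\qquad p=0,1,2.
$$
In particular, (A) gives
\begin{equation}\label{trunc}
\Dl(\mu^{(n)},\nu)\le\sumn\Dl(\mu_{n,j},\nu_j)\le T_0\le\tau^{-3}L_n.
\end{equation}

It remains to estimate $\eta(\nu)$, using $\kp_k(\nu)=\sumn\kp_k(\nu_j)$.
Since $\mu_{n,j}$ is centered, $m_1(\nu_j)=-\int_{|x|>\tau}x\,\mu_{n,j}(dx)$,
and so $\sumn m_1(\nu_j)^2\le T_2$ by the Cauchy--Schwarz inequality. Also
$\sumn m_2(\nu_j)=1-T_2$. Thus
$$
|\kp_1(\nu)|\le T_1\le\tau^{-2}L_n,\qquad
|\kp_2(\nu)-1|\le2T_2\le2\tau^{-1}L_n.
$$
Let $k\ge3$. H\"older's inequality gives $|m_l(\nu_j)|\le\gm_k(\nu_j)^{l/k}$
for $l\le k$, so each product of moments of $\nu_j$ in (B) has absolute value at
most $\gm_k(\nu_j)$. Estimating (B) term by term, as in
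\cite[Lecture 13]{NS06}, we get
$$
|\kp_k(\nu)|\le16^k\sumn\gm_k(\nu_j)
\le16^k\tau^{k-3}\sumn\gm_3(\nu_j)\le16^k\tau^{k-3}L_n.
$$
Since $48\tau\le1/2$, these bounds add up to
$$
\eta(\nu)\le\frac{L_n}{\tau^3}
\left(\tau+6\tau^2+\frac13\sum_{k=3}^\infty(48\tau)^k\right)
\le\frac{L_n}{\tau^3}\left(\tau+6\tau^2+\frac1{12}\right)
\le\frac{L_n}{9\tau^3}.
$$
By Theorem~\ref{cum}, $\Dl(\nu,\mu_w)\le\tau^{-3}L_n$. Together with
\eqref{trunc}, this gives $\Dl(\mu^{(n)},\mu_w)\le2\tau^{-3}L_n=C_0L_n$.
\end{proof}

A Kolmogorov distance is at most $1$, and hence at most its own square root.
So Theorem~\ref{second} implies the bound
$\Dl(\mu^{(n)},\mu_w)\le C_0^{1/2}(\Ld_n(\ep)+\ell_n(\ep))^{1/2}$ of
\cite[Theorem 3.1]{MS23}.

\section{The Lindeberg condition and rates of convergence}

The remaining results are deduced from Theorem~\ref{second} in the classical
way, as in \cite[Section 4]{MS23}. We begin with the free Lindeberg theorem.

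\begin{thm}
Let $\mu_1,\mu_2,\dots$ satisfy \eqref{ass} for all large $n$. If
$\lim_{n\to\infty}\Ld_n(\ep)=0$ for each $\ep>0$, then
$\lim_{n\to\infty}\Dl(\mu^{(n)},\mu_w)=0$.
\end{thm}

\begin{proof}
Since $\ell_n(\ep)\le\ep$, Theorem~\ref{second} gives
$\limsup_{n\to\infty}\Dl(\mu^{(n)},\mu_w)\le C_0\ep$ for each $\ep>0$.
\end{proof}

We now come to the main theorem.

\begin{thm}\label{main}
Assume \eqref{ass}. If $g\in\mathcal G$ and $\gm_{2+g}(\mu_j)<\infty$ for all
$j$, then
\begin{equation}\label{final}
\Dl(\mu^{(n)},\mu_w)\le\frac{C_0}{B_n^2g(B_n)}\sumn\gm_{2+g}(\mu_j).
\end{equation}
Consequently, Proposition~\ref{MS} holds with $C=C_0^{1/2}$.
\end{thm}

\begin{proof}
For $x\ne0$,
$$
\min\left(1,\frac{|x|}{B_n}\right)\le\frac{g(x)}{g(B_n)}.
$$
This follows from the monotonicity of $g$ if $|x|\ge B_n$, and from that of
$x/g(x)$ if $|x|<B_n$. Hence $L_n\le B_n^{-2}g(B_n)^{-1}\sumn\gm_{2+g}(\mu_j)$,
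and Theorem~\ref{second} gives \eqref{final}. The last assertion follows because
$\Dl(\mu^{(n)},\mu_w)\le\Dl(\mu^{(n)},\mu_w)^{1/2}$.
\end{proof}

The case $g(x)=|x|^\dl$ gives \cite[Theorem 1.1]{MS26}.

\begin{cor}
Assume \eqref{ass}. If $0<\dl\le1$ and $\gm_{2+\dl}(\mu_j)<\infty$ for all $j$,
then
$$
\Dl(\mu^{(n)},\mu_w)\le\frac{C_0}{B_n^{2+\dl}}\sumn\gm_{2+\dl}(\mu_j).
$$
\end{cor}

Taking square roots as before, we recover \cite[Corollary 4.3]{MS23} and, for
$\dl=1$, \cite[Theorem 2.6]{CG08}.

\end{document}
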